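# A Duality-Free Method for Constrained Linear-Quadratic Control in Polylogarithmic Parallel Time with Certified Warm-Starting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unconstrained linear-quadratic control problem can be solved in parallel time logarithmic in the horizon. With state and input constraints, known iteration bounds grow as a power of the horizon or depend on conditioning and on dual variables. We give a deterministic, duality-free method that avoids both. From a primal guess whose largest error is $\delta$, it satisfies the dynamics exactly and every inequality to within $\varepsilon$. Its parallel time is $\delta/\varepsilon$ times a factor polynomial in the stage dimension and polylogarithmic in the horizon and in the relative accuracy of the cost. The total work is nearly linear in the horizon. No stability, controllability, strong convexity or constraint qualification is assumed, and under calmness the convergence is linear. The main tool is a hierarchical basis in which the bounded trajectories of any linear system nearly form a product of low-dimensional balls. The results extend to quadratic programs of small treewidth.

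## 1. Introduction

Complexity certificates for Model Predictive Control (MPC) come from three main sources. Interior point methods need no regularity, but their bounds grow as $\sqrt H$ with the horizon $H$. First-order certificates depend on condition numbers or on the distance to a dual solution (Richter et al., 2012; Patrinos and Bemporad, 2014). Decomposition in time relies on decay of sensitivity, which requires uniform regularity (Shin et al., 2022). A single Newton system is solved by a Riccati recursion (Rao et al., 1998), even in $O(\log H)$ parallel time (Wright, 1991; Nielsen and Axehill, 2014). The difficulty therefore lies in the number of iterations.

Cummins and Kerrigan (2026) argue for a solver that is warm-started from primal data alone and competes with interior point methods from a cold start. Their Proximal Value Method (PVM) minimises a primal merit function and does well on an MPC example. Its guarantees are asymptotic, so they do not say what a primal guess is worth. The goal of this paper is to prove both properties, for every linear system and every horizon.

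We retain the idea of a primal merit function, but measure errors in the maximum norm, in which an error of $\delta$ at every stage has size $\delta$ and not $\delta\sqrt H$. Each Newton step is then confined to a box. Most of the paper shows that such a step costs only polylogarithmically many Riccati-like sweeps.

*Related Work:* Dong et al. (2021) and Gu et al. (2025) solve linear programs and Quadratic Programs (QPs) of small treewidth with nearly linear work. Their dependence on the accuracy is logarithmic, but they follow the central path for about $\sqrt H$ consecutive steps. For maximum-norm regression, Carmon et al. (2020) need about $H^{1/3}\varepsilon^{-2/3}$ linear solves. Discretisation is exponential in the stage dimension (Bienstock and Muñoz, 2018). Recent parallel solvers, such as that of Zhang et al. (2026), accelerate the linear-quadratic subproblem. Polylogarithmic parallel time with nearly linear work is known for approximate undirected maximum flow (Agarwal et al., 2024), by graph-specific methods. We know of no such result for general linear dynamics with polynomial dependence on the stage dimension, even for feasibility with constant $\varepsilon$.

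Several ingredients are borrowed. Box-constrained Newton steps are due to Cohen et al. (2017) and Allen-Zhu et al. (2017), and barycentric spanners to Awerbuch and Kleinberg (2008). Refining a coarse maximum-norm oracle by descent follows Sherman (2013), and building the oracle with the solver it supports follows Peng (2016). Hierarchical bases (Yserentant, 1986) and Calderón–Zygmund stopping arguments are classical.

*Contributions:*

1. We construct coordinates in which the bounded trajectories of any linear system form a product of balls, up to a factor $O(d\log^{3/2}H)$ for stage dimension $d$.
2. We maximise a linear function over trajectories of bounded amplitude and energy, within a factor 2, in polylogarithmic parallel time and nearly linear work. The bounds do not depend on the numerical data.
3. We solve constrained problems in $O(\delta/\varepsilon)$ such Newton steps, up to logarithms, with no dual information.
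4. We obtain linear convergence under calmness, and a test for infeasibility.

*Notation:* The Euclidean norm is $|\cdot|$ and the $p$-norm is $|\cdot|_p$. Maxima and inequalities between vectors are componentwise. Each occurrence of $\operatorname{poly}(d,h)$ is a fixed polynomial with absolute coefficients. A *$\kappa$-maximiser* of $g$ over a compact set $B=-B$ is a point $x\in B$ with $g^\top x\ge\kappa^{-1}\max_{y\in B}g^\top y$.

Section 2 fixes the problem class. Section 3 constructs the oracle for a Newton step, and Section 4 uses it to solve a QP. Section 5 specialises to MPC and Section 6 concludes.

## 2. Preliminaries

We describe the structure that we exploit and the way that cost is counted.

### 2.1 Staged Quadratic Programs

Consider

$$
\begin{aligned}
\min_x\quad& f(x):=\sum_{t=1}^H\Big(\tfrac12x_t^\top Q_tx_t+p_t^\top x_t\Big)\\
\text{s.t.}\quad&F_tx_t=c_t,\quad A_tx_t\le b_t,\quad t=1,\dots,H,
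\end{aligned}\tag{1}
$$

where $Q_t\succeq0$. Each $x_t$ is a subvector of $x$. These subvectors may overlap, and together they cover $x$.

The stages are the leaves of a given binary tree, with at most $h$ nodes on any path from the root. We identify a node $I$ with its set of stages, and write $I_1,I_2$ for the children of an internal node. The *boundary* of a leaf consists of all its variables. The boundary of an internal node consists of those of its variables that also occur in a stage outside it.

**Assumption 1.** Every boundary has at most $d$ variables. Each $F_t$ has at most $d$ rows. Each $A_t$ has full column rank and at most $2d$ rows. Entries of $b_t$ may be $+\infty$.

The conditions on rows are normalisations. An unconstrained variable receives a row with an infinite bound. A stage with many rows is split under a balanced subtree, with a spanning set of rows repeated in each piece.

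In MPC with $n_z$ states and $n_u$ inputs, take $x_t=(z_{t-1},u_{t-1},z_t)$ and bisect the horizon. Then $d=2n_z+n_u$ and $h=\lceil\log_2H\rceil+1$. More generally, suppose the constraints and the convex cost terms fit in the bags of a tree decomposition of width $w$. Balancing it (Bodlaender, 1989) gives (1) with $d=O(w)$ and $h$ logarithmic in the problem size.

We stack the inequalities as $Ax\le b$, with $m\le2dH$ rows. Let $\mathcal X$ be the affine set defined by the equalities, and put

$$\|x\|:=|Ax|_\infty .$$

### 2.2 Trajectories and Sweeps

Let $\mathcal T_I$ be the space of vectors on the variables of $I$ with $F_tx_t=0$ for all $t\in I$. At the root we drop the subscript. Write $\partial_Ix$ for the boundary values and $\mathcal T_I^0:=\{x\in\mathcal T_I:\partial_Ix=0\}$.

Elements of $\mathcal T_I^0$ are extended by zero. They then vanish on every stage outside $I$ and belong to $\mathcal T^0_J$ for all $J\supseteq I$.

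The *interface* is $\gamma_Ix:=(\partial_{I_1}x,\partial_{I_2}x)$ for an internal node and $\gamma_Ix:=\partial_Ix$ for a leaf. It determines $\partial_Ix$ and has at most $r:=2d$ entries.

We count exact real operations, including square roots, exponentials and logarithms. A *sweep* of $J$ is a pass up or down its subtree with $\operatorname{poly}(d,h)$ operations per node. It takes $|J|\operatorname{poly}(d,h)$ work and $\operatorname{poly}(d,h)$ parallel time. Block elimination computes all the spaces $\partial_I\mathcal T_I$, $\gamma_I\mathcal T_I$ and $\gamma_I\mathcal T_I^0$ in one sweep. It also minimises a strictly convex staged quadratic over $\mathcal T_J$ or $\mathcal T^0_J$ in two sweeps.

### 2.3 The Frank–Wolfe Method

Let $Z=-Z$ be compact and convex, and let $\mathcal Q$ be a positive semidefinite quadratic form. After $k$ linear maximisations over $Z$, the Frank–Wolfe method maximises $g^\top z-\mathcal Q(z)$ over $Z$ with error at most

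$$\frac{16}{k}\max_{z\in Z}\mathcal Q(z).\tag{2}$$

This is Theorem 1 of Jaggi (2013), since the curvature constant is at most $8\max_Z\mathcal Q$.

## 3. The Tube Oracle

We first summarise each node by a few trajectories and assemble these into a basis. We then adapt the basis to a quadratic budget and show how to compute it. The main results are Propositions 3 and 5 and Theorem 6. Proofs are given in Appendix B and rely on the lemmas of Appendix A.

### 3.1 Tubes and Spanners

Fix arbitrary matrices $P_t\succeq0$. For $x\in\mathcal T_I$, define the amplitude and the energy by

$$\|x\|_I:=\max_{t\in I}|A_tx_t|_\infty,\qquad E_I(x):=\sum_{t\in I}x_t^\top P_tx_t .$$

For a *budget* $e>0$, the *tube* $B_I(e)$ is the unit ball in $\mathcal T_I$ of the norm

$$\|x\|_{I,e}:=\max\Big\{\|x\|_I,\sqrt{E_I(x)/e}\Big\}.$$

Our task is to maximise a linear function over the tube of the root.

**Definition 2.** An *$(I,e)$-spanner* is a matrix $S$ with at most $r$ columns, all in $B_I(e)$, such that every $x\in B_I(e)$ satisfies $\gamma_Ix=\gamma_IS\alpha$ for some $\alpha$ with $|\alpha|_\infty\le4$.

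A spanner describes a node up to a factor $O(d)$. Composing such descriptions along the tree loses $O(d)^h$, which is a power of $H$. The next construction makes the losses add instead.

### 3.2 Hierarchical Coordinates

Fix an internal node $J$ and a space $\mathcal U\in\{\mathcal T_J,\mathcal T_J^0\}$. Suppose each $I\subsetneq J$ has a budget $e_I$ and an $(I,e_I)$-spanner $S_I$.

Let the columns of $X_I$ be the restrictions to $I$ of the columns of *all* $S_{I'}$ with $I\subseteq I'\subsetneq J$. For $v\in\partial_I\mathcal T_I$, let $\alpha_I(v)$ be the minimum-norm solution of $\partial_IX_I\alpha=v$. Define a Euclidean norm and a linear map by

$$|v|_I:=|\alpha_I(v)|,\qquad T_Iv:=\gamma_IX_I\alpha_I(v).$$

A child inherits every column of its parent, so it can reuse the parent's coefficients. Hence, for internal $I$,

$$\boxed{\;|(T_Iv)_j|_{I_j}\le|v|_I,\qquad j=1,2.\;}\tag{3}$$

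The coordinates are $\xi_J\in\gamma_J\mathcal U$ and $\xi_I\in\gamma_I\mathcal T_I^0$ for internal $I\subsetneq J$. We give a pair $\xi_I=(v_1,v_2)$ the norm $(|v_1|_{I_1}^2+|v_2|_{I_2}^2)^{1/2}$. The coordinates generate boundary values from the top down:

$$(v_{J_1},v_{J_2})=\xi_J,\qquad (v_{I_1},v_{I_2})=T_Iv_I+\xi_I .\tag{4}$$

**Proposition 3 (Hierarchical Coordinates).** The leaf values in (4) are the stages of a trajectory $W\xi\in\mathcal U$. Let $Z$ be the set of $W\xi$ for which every $\xi_I$ has norm at most 1. Then:

1. If $x\in\mathcal U$ and $x|_I\in B_I(e_I)$ for all $I\subsetneq J$, then $x\in12\sqrt r\,Z$.
2. Every $z\in Z$ satisfies $\|z\|_J\le\sqrt{rh^3}$ and $E_J(z)\le rh^2\sum_{I\subsetneq J}e_I$.
3. A linear function can be maximised exactly over $Z$ in $O(1)$ sweeps.

When all $P_t=0$, this says that the trajectories of amplitude at most 1 form a product of balls, up to the factor $12rh^{3/2}$.

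### 3.3 Distributing the Energy

With an energy bound, we do not know where the maximiser spends its energy. Giving the full budget to every node would lose a factor $H$. We show that it is enough to fund the nodes that can profit from energy on their own. Fix $g$ and $e$, and put

$$V:=\max_{x\in\mathcal U\cap B_J(e)}g^\top x,\qquad V_I(s):=\max_{x\in\mathcal T_I^0\cap B_I(s)}g^\top x .$$

The *inherited energy* $w_I$ is the sum of $E_I(y)$ over all columns $y$ of all $S_{I'}$ with $I\subsetneq I'\subsetneq J$. We use the constants

$$M:=4r\sqrt h,\qquad\kappa:=384r^2h^2,\qquad K:=8M\kappa,\qquad\Lambda:=24hK^2 .$$

**Lemma 4 (Splicing).** Suppose $e_{J_1},e_{J_2}\ge e$ and, for every $I\subsetneq J$,

$$e_I\ge\frac{w_I}{rh},\qquad V_I(e_I)\le\frac{V}{4M}\cdot\frac{e_I}{e}.\tag{5}$$

Then there is $y\in\mathcal U$ with $g^\top y\ge V/2$, $E_J(y)\le M^2e$ and $y|_I\in MB_I(e_I)$ for all $I\subsetneq J$.

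Rough estimates of $V_I$ suffice to enforce (5). Their errors inflate the budgets, which costs Frank–Wolfe iterations but does not worsen the answer. The approximation factor therefore stays the same at every level.

Let $e_0$ be the budget at the root, which has depth 0. Put $q:=h+\lceil\log_2\Lambda\rceil$ and

$$\mathcal G_I:=\{2^je_0:\ j\in\mathbb Z,\ |j|\le q\cdot\operatorname{depth}(I)\}.$$

**Proposition 5 (Coarse Oracle).** Let $J$ be any node, and suppose an $(I,s)$-spanner is stored for every $I\subsetneq J$ and $s\in\mathcal G_I$. For any $g$ and $e\in\mathcal G_J$, a $\kappa$-maximiser of $g$ over $B_J(e)$ can be computed in $\operatorname{poly}(d,h)$ sweeps of $J$.

### 3.4 Building the Spanners

The coarse oracle at $J$ needs spanners only strictly below $J$. Steepest descent improves its factor from $\kappa$ to 2, and the improved oracle yields spanners at $J$ itself. One pass from the leaves to the root completes the construction.

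**Theorem 6 (Tube Oracle).** Let Assumption 1 hold. For any $P_t\succeq0$, $e_0>0$ and $g$, a 2-maximiser of $g$ over

$$\{x\in\mathcal T:\ \|x\|\le1,\ E(x)\le e_0\}$$

can be computed deterministically with $H\operatorname{poly}(d,h)$ work in $\operatorname{poly}(d,h)$ parallel time.

## 4. Solving a Quadratic Program

We now apply Theorem 6 to (1). The input is a guess $x^0$, which need not satisfy any constraint, and a radius $\delta>0$. Put

$$\mathcal B:=\{x\in\mathcal X:\|x-x^0\|\le2\delta\},$$

and let $R>0$ bound $f(x)-f(y)$ for $x,y\in\mathcal B$. A crude stagewise bound will do, since only its logarithm matters. The tolerances are $\varepsilon\in(0,\delta]$ for the constraints and $\eta\in(0,R]$ for the cost. The main results are Theorem 8 and Corollary 10.

### 4.1 The Merit Function

Let $\bar a_i^\top x\le\bar b_i$ list the finite rows of $Ax\le b$ and the rows of $\pm A(x-x^0)\le2\delta\mathbf 1$. There are at most $3m$ of them. Define

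$$\Phi_\sigma(x):=f(x)+\omega\sum_i\exp\Big(\frac{\bar a_i^\top x-\bar b_i}{\sigma}\Big),\qquad\omega:=\frac{\eta}{6m},$$

and put $\ell:=2\ln(4R/\omega)=2\ln(24mR/\eta)>6$.

### 4.2 Box-Constrained Newton

Given $x\in\mathcal X$, $\sigma>0$ and $\Gamma>0$, set $\theta:=\sigma/(24\delta)$. A *Newton step* computes a 2-maximiser $u$ of $-\nabla\Phi_\sigma(x)$ over

$$\{u\in\mathcal T:\ \|u\|\le\sigma,\ \ u^\top\nabla^2\Phi_\sigma(x)u\le\theta\Gamma\}.\tag{6}$$

It moves to $x+u/12$ if this lowers $\Phi_\sigma$, and otherwise stays at $x$. The Hessian is a sum of positive semidefinite stage matrices, so Theorem 6 applies with $A/\sigma$ in place of $A$.

**Proposition 7 (Inner Convergence).** Let $\sigma\le\delta$ and $\Phi_\sigma(x)-\inf_{\mathcal X}\Phi_\sigma\le\Gamma$. Suppose $\{y\in\mathcal X:\Phi_\sigma(y)\le\Phi_\sigma(x)\}$ has diameter at most $24\delta$ in $\|\cdot\|$. After $\lceil48/\theta\rceil$ Newton steps, the gap is at most $\Gamma/2$.

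The complete method follows a schedule that is fixed in advance.

1. Use Theorem 6 to compute a 2-maximiser $(y,\tau)$ of $\tau$ subject to $\|y\|\le\delta$, $|\tau|\le1$ and $F_ty_t=\tau(c_t-F_tx^0_t)$ for all $t$. Reject if $\tau<1/2$. Otherwise set $x:=x^0+y/\tau$.
2. For $j=1,\dots,\lceil\log_2(3\delta/\varepsilon)\rceil$, set $\sigma:=3\delta2^{-j}/\ell$ and $\Gamma:=2R\exp(2\ell)$. While $\Gamma>\eta/2$, take $\lceil48/\theta\rceil$ Newton steps and then halve $\Gamma$.
3. Return $x$ if $Ax\le b+\varepsilon\mathbf 1$. Otherwise reject.

In Step 1 the variable $\tau$ is shared by all stages, which raises $d$ by one, and the energy is zero. No multiplier is supplied to the method or carried between its steps.

### 4.3 Convergence Analysis

**Theorem 8 (QP Convergence).** Let Assumption 1 hold. The method takes

$$N=O\Big(\frac\delta\varepsilon\,\log^2\frac{2mR}{\eta}\Big)$$

Newton steps. Its parallel time is $N\operatorname{poly}(d,h)$ and its work is $NH\operatorname{poly}(d,h)$.

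If some feasible point $\bar x$ of (1) has $\|\bar x-x^0\|\le\delta$, then the method returns a point $x$ such that:

1. $x\in\mathcal X$ and $Ax\le b+\varepsilon\mathbf 1$;
2. $f(x)\le f(y)+\eta$ for every $y\in\mathcal B$ with $Ay\le\max\{b,Ax\}$.

In particular, if a solution $x^\star$ lies within $\delta$ of $x^0$, then $f(x)\le f(x^\star)+\eta$.

Part 2 is a backward error statement. Within $\mathcal B$, the output is $\eta$-optimal for a problem in which no bound has moved by more than $\varepsilon$. It becomes a forward error statement under the following condition.

**Criterion 9 (Calmness).** Problem (1) is feasible, and there are known $\mu>0$ and $\chi\ge1$ such that:

1. $f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\mu\|y-x\|^2$ for all $x,y\in\mathcal X$;
2. the solution $x^\star(\tilde b)$ with bounds $\tilde b$ satisfies $\|x^\star(\tilde b)-x^\star\|\le\chi s$ whenever $b\le\tilde b\le b+s\mathbf 1$.

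Such constants exist for every feasible strictly convex QP, because its solution is continuous and piecewise affine in $b$ (Bemporad et al., 2002).

**Corollary 10 (Linear Convergence).** Let Assumption 1 and Criterion 9 hold, and let $\|x^0-x^\star\|\le\delta$. One run with $\varepsilon=\delta/(6\chi)$ and $\eta=\min\{R,\mu\delta^2/36\}$ returns $x$ with $\|x-x^\star\|\le\delta/3$. Restarting reaches any distance $\zeta\in(0,\delta]$ in

$$O\Big(\chi\,\log\frac{3\delta}\zeta\,\log^2\Big(2m+\frac{mR}{\mu\zeta^2}\Big)\Big)$$

Newton steps.

## 5. Application to Model Predictive Control

Consider the time-varying form of the benchmark in Cummins and Kerrigan (2026):

$$
\begin{aligned}
\min_{z,u}\quad&\sum_{t=1}^H\big(z_t^\top Q^z_tz_t+u_{t-1}^\top Q^u_tu_{t-1}\big)\\
\text{s.t.}\quad&z_0=\hat z_0,\quad z_t=A^{\rm sys}_tz_{t-1}+B^{\rm sys}_tu_{t-1},\\
&|z_t|_\infty\le z_{\max},\quad|u_t|_\infty\le u_{\max}.
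\end{aligned}\tag{7}
$$

The weights are positive semidefinite and the system matrices are arbitrary. Scale each inequality by its bound, so that $b=\mathbf 1$.

### 5.1 Cold Starts

Every feasible point lies within $\delta=1$ of $x^0=0$. If $c_{\max}$ bounds the cost of one stage on its box, we may take $R=4Hc_{\max}$. Theorem 8 then solves (7) in parallel time

$$\varepsilon^{-1}\operatorname{poly}(n_z+n_u,\log H)\,\log^2(2+c_{\max}/\eta).$$

The system matrices do not appear in this bound. For fixed dimensions and tolerances, it replaces the factor $\sqrt H$ in the interior point bound by a power of $\log H$.

### 5.2 Warm-Starting

The number of steps is proportional to the largest error in the guess. A guess that is accurate to a constant multiple of $\varepsilon$ needs $O(\ell^2)$ steps, however many constraints change status and however far the multipliers move.

Suppose that Criterion 9 holds uniformly in closed loop, and that consecutive solutions differ by at most $\Delta$ in $\|\cdot\|$. An error of $\Delta/2$ at one sample gives a guess with $\delta=3\Delta/2$ at the next. By Corollary 10, $O(\chi\ell^2)$ steps per sample keep the error at most $\Delta/2$ indefinitely.

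### 5.3 Feasibility and Infeasibility Detection

From a cold start, a rejection proves that (7) is infeasible. Conversely, the method rejects whenever (7) remains infeasible after its bounds are relaxed by $\varepsilon$.

If exact feasibility is required, run the method with the bounds $b-\varepsilon\mathbf 1$. Whenever this tightened problem is feasible, the output is feasible for (7) and costs at most $\eta$ more than the tightened optimum.

## 6. Conclusions and Future Work

We showed that constrained linear-quadratic control can be solved to a fixed constraint tolerance with nearly linear work, in parallel time polylogarithmic in the horizon. This holds for every linear system. The method is duality-free, and its cost is proportional to the largest error of a primal guess.

The result is a complexity theorem. The polynomials in Theorem 6 have high degree, the analysis assumes exact arithmetic, and we report no implementation. The dependence on the constraint tolerance is $1/\varepsilon$, so interior point bounds remain better at very high accuracy unless $\chi$ is moderate. We do not know whether $\delta/\varepsilon$ can be replaced by a power of $\log(\delta/\varepsilon)$ without calmness. A practical next step is to use the basis of Proposition 3, whose constants are small, as a preconditioner computed offline.

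## Appendix A. Supporting Results

**Lemma A.1.** A 2-maximiser of any $g$ over $B_J(e)$ can be computed with $O(\kappa^2\log 2m)$ sweeps and calls to a $\kappa$-maximisation oracle for $B_J(e)$.

*Proof:* Let $p$ be the least power of two with $p\ge\max\{2,2\log_2m\}$, and let $A_J$ collect the rows of the stages in $J$. On $\mathcal T_J$ define

$$n(x)^2:=|A_Jx|_p^2+E_J(x)/e .$$

Since $m^{2/p}\le2$, we have $\|x\|_{J,e}\le n(x)\le\sqrt3\|x\|_{J,e}$.

Let $\nu:=\max_{x\ne0}g^\top x/n(x)$, which we may assume positive, and $\psi(x):=\frac12n(x)^2-g^\top x$. A minimiser $x^*$ of $\psi$ has $n(x^*)=\nu$ and $\psi(x^*)=-\nu^2/2$.

At $y\neq0$, the second derivative of $\frac12|\cdot|_p^2$ in direction $v$ is at most $(p-1)|y|_p^{2-p}\sum_i|y_i|^{p-2}v_i^2$. By Hölder's inequality, this is at most $(p-1)|v|_p^2$. Therefore

$$\psi(x+u)\le\psi(x)+\nabla\psi(x)^\top u+\tfrac p2n(u)^2 .$$

Start at $x=0$. At each iteration, obtain a $\kappa$-maximiser $u$ of $-\nabla\psi(x)$, set $a:=-\nabla\psi(x)^\top u$, and move to $x+au/(3p)$. Since $n(u)^2\le3$, this lowers $\psi$ by at least $a^2/(6p)$.

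All iterates have $\psi\le0$, so $n(x)\le2\nu$ and $(x^*-x)/(3\nu)\in B_J(e)$. With $G:=\psi(x)-\psi(x^*)$, convexity gives $a\ge G/(3\nu\kappa)$. Each iteration thus lowers $G$ by at least $G^2/(54p\kappa^2\nu^2)$, and so $G\le54p\kappa^2\nu^2/k$ after $k$ iterations.

For $k=432p\kappa^2$ we obtain $\psi(x)\le-3\nu^2/8$. In particular $g^\top x>0$. Since $\psi(x)\ge-\frac12(g^\top x/n(x))^2$,

$$\frac{g^\top x}{\|x\|_{J,e}}\ge\frac{g^\top x}{n(x)}\ge\frac{\sqrt3}2\nu\ge\frac12\max_{y\in B_J(e)}g^\top y .\qquad\square$$

**Lemma A.2** (after Awerbuch and Kleinberg, 2008). An $(I,e)$-spanner can be computed with $O(r^2\log r)$ calls to a 2-maximisation oracle for $B_I(e)$.

*Proof:* The set $Y:=\gamma_IB_I(e)$ is a symmetric convex body in $\gamma_I\mathcal T_I$. Fix a basis $v_1,\dots,v_k$ of this space, where $k\le r$, and take determinants in it.

For $i=1,\dots,k$, let $y_i\in Y$ be a 2-maximiser of

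$$\lambda_i(y):=\det(y_1,\dots,y_{i-1},y,v_{i+1},\dots,v_k).$$

Inductively $\lambda_i(v_i)\ne0$, so $\lambda_i(y_i)>0$. The functionals $\lambda_i/\lambda_i(y_i)$ are bounded by 2 on $Y$, and their values on $y_1,\dots,y_k$ form a unit triangular matrix. By Hadamard's inequality, any $k$ points of $Y$ have absolute determinant at most $(2\sqrt k)^k|\det(y_1,\dots,y_k)|$.

Next, for each $i$, compute a 2-maximiser of the determinant as a function of its $i$th column. Replace that column if the absolute determinant at least doubles, and repeat. There are $O(r\log r)$ replacements.

When no replacement is possible, substituting any point of $Y$ for any column multiplies the absolute determinant by at most 4. By Cramer's rule, all coefficients in the basis $y_1,\dots,y_k$ are at most 4 in absolute value. The trajectories returned by the oracle for these columns form the spanner. $\square$

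**Lemma A.3.** Let $\bar x$ be feasible with $\|\bar x-x^0\|\le\delta$, and put $\rho(x):=\max\{0,\max_i(\bar a_i^\top x-\bar b_i)\}$. Every $x\in\mathcal X$ satisfies

$$\|x-\bar x\|\le3\delta+\rho(x),\qquad f(x)\ge f(\bar x)-R\big(3+\rho(x)/\delta\big).\tag{A.1}$$

If also $\sigma\le\delta$, $G\ge R$ and $\Phi_\sigma(x)\le f(\bar x)+G$, then $\rho(x)\le2\sigma\ln(4G/\omega)$.

*Proof:* The added rows give $\|x-x^0\|\le2\delta+\rho(x)$, which yields the first bound.

For $x\ne\bar x$, the point $y:=\bar x-\delta(x-\bar x)/\|x-\bar x\|$ lies in $\mathcal B$. Convexity along the line through $y$, $\bar x$ and $x$ gives

$$\frac{f(x)-f(\bar x)}{\|x-\bar x\|}\ge\frac{f(\bar x)-f(y)}{\delta}\ge-\frac R\delta,$$

which yields the second bound.

Finally, suppose $s:=\rho(x)/\sigma>0$. By (A.1) and $\sigma\le\delta$,

$$\omega\exp(s)\le G+R(3+s)\le G(4+s)\le4G\exp(s/2).$$

Hence $s\le2\ln(4G/\omega)$. $\square$

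## Appendix B. Proofs of Main Results

We repeatedly use the following consequence of Cauchy–Schwarz:

$$E_I\Big(\sum_i\alpha_iy_i\Big)\le|\alpha|^2\sum_iE_I(y_i).\tag{B.1}$$

*Proof of Proposition 3:* From the top down, (4) gives $v_I\in\partial_I\mathcal T_I$ for all $I\subsetneq J$. For internal $I$, it also gives $(v_{I_1},v_{I_2})=\gamma_Iy$ for some $y\in\mathcal T_I$ with $\partial_Iy=v_I$.

We show from the leaves up that the leaf values in $I$ form a trajectory with boundary $v_I$. This is clear for a leaf. For an internal node, the trajectories on the two children agree with $y$ on their boundaries. These boundaries contain every shared variable and the boundary of $I$, so the two trajectories join and have boundary $v_I$. The same argument at $J$, with $y\in\mathcal U$, gives $W\xi\in\mathcal U$.

1) Put $\xi_J:=\gamma_Jx$ and $\xi_I:=\gamma_Ix-T_I\partial_Ix$. The latter is the interface of $x|_I-X_I\alpha_I(\partial_Ix)\in\mathcal T_I^0$. Then (4) gives $v_I=\partial_Ix$, so $W\xi=x$.

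The spanner property gives $|\partial_Ix|_I\le4\sqrt r$ for all $I\subsetneq J$. By (3), each of the two components of $\xi_I$ has norm at most $8\sqrt r$. Hence $\xi_I$ has norm at most $8\sqrt{2r}\le12\sqrt r$.

2) By (3) and (4), $|v_I|_I$ grows by at most 1 per level. At a leaf $t$ we therefore have $z_t=X_t\alpha$ with $|\alpha|\le h$. The matrix $X_t$ has at most $rh$ columns, each of amplitude at most 1. Thus $|A_tz_t|_\infty\le|\alpha|_1\le\sqrt{rh^3}$.

Now apply (B.1) at each leaf and sum over the leaves. Each column $y$ of each $S_I$ contributes at most $h^2E_I(y)\le h^2e_I$, which gives the energy bound.

3) The map $W$ is one downward sweep, so its adjoint is one upward sweep. The maximisation then separates over the coordinates $\xi_I$, each of which ranges over an ellipsoid of dimension at most $r$. $\square$

*Proof of Lemma 4:* Let $x$ attain $V$. Call $I\subsetneq J$ *heavy* if $E_I(x)>e_I$, and let $\mathcal H$ be the set of maximal heavy nodes. These are disjoint. The children of $J$ are not heavy, so the parent $I'$ of any $I\in\mathcal H$ satisfies $I'\subsetneq J$ and $x|_{I'}\in B_{I'}(e_{I'})$.

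For each $I\in\mathcal H$, choose $\alpha$ with $|\alpha|_\infty\le4$ and $\gamma_{I'}S_{I'}\alpha=\gamma_{I'}x$. Replace $x$ on $I$ by $(S_{I'}\alpha)|_I$. This preserves $\partial_Ix$, so the result $y$ of all the replacements lies in $\mathcal U$. Its amplitude is at most $4r\le M$.

If $I''\subseteq I\in\mathcal H$, then (B.1) and (5) give

$$E_{I''}(y)\le16r\,w_{I''}\le16r^2h\,e_{I''}=M^2e_{I''}.$$

In particular, $E_I(y)\le M^2E_I(x)$ for $I\in\mathcal H$.

Any other node $I''\subseteq J$ is a union of members of $\mathcal H$ and unchanged stages, so $E_{I''}(y)\le M^2E_{I''}(x)$. If $I''\ne J$, it is not heavy and this is at most $M^2e_{I''}$. If $I''=J$, it is at most $M^2e$.

It remains to bound the loss in the objective. For $I\in\mathcal H$, the difference $(x-y)|_I$ lies in $\mathcal T_I^0\cap2MB_I(E_I(x))$. Scaling a trajectory shows that

$$V_I(\lambda s)\le\sqrt\lambda\,V_I(s)\le\lambda V_I(s)\qquad(\lambda\ge1).\tag{B.2}$$

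Consequently,

$$g^\top(x-y)\le2M\sum_{I\in\mathcal H}\frac{E_I(x)}{e_I}V_I(e_I)\le\frac V{2e}\sum_{I\in\mathcal H}E_I(x)\le\frac V2 .\qquad\square$$

*Proof of Proposition 5:* We first give a routine that returns a $\kappa$-maximiser over $\mathcal U\cap B_J(e)$, for either choice of $\mathcal U$. It reads a table of numbers

$$\hat V_I(s)\in[V_I(s)/\kappa,\ V_I(s)],\qquad I\subsetneq J,\quad s\in\mathcal G_I .$$

The table is filled in Step 5.

*Step 1: the scale.* Maximise $g$ over the ellipsoid $\{x\in\mathcal U:|A_Jx|^2+E_J(x)/e\le1\}$ by block elimination. Its value $v_0$ satisfies $v_0\le V\le\sqrt{m+1}\,v_0$.

If $v_0=0$, return zero. If $J$ is a leaf, the ratio $V/v_0$ is at most $\sqrt{2d+1}\le\kappa$, so return this maximiser.

Otherwise, one of the $O(\log2m)$ guesses $v=2^jv_0$ lies in $[V/2,V]$. Run Steps 2–4 for every guess and keep the best output. Abandon a guess if a trial budget, or the sum of the chosen budgets, exceeds $\Lambda e$. Every output will be feasible, so it suffices to analyse the correct guess.

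*Step 2: local budgets.* For each $I\subsetneq J$, let $s_I$ be the first of $2^{-h}e,2^{1-h}e,\dots$ that passes the test

$$\kappa\hat V_I(s)\le\frac{v}{4M}\cdot\frac se .$$

By (B.2), every $e_I\ge s_I$ satisfies the second condition in (5).

A failure at $s$ implies $V_I(s)>Vs/(Ke)$. Suppose that some disjoint nodes fail at budgets with sum $S$. The sum of their maximisers lies in $\mathcal T_J^0\cap B_J(S)$, and $\mathcal T_J^0\subseteq\mathcal U$. Scaling it into $B_J(e)$ gives

$$\frac{VS}{Ke}<V\max\{1,\sqrt{S/e}\},$$

so $S<K^2e$.

Each search therefore stops by $2K^2e$. Each $s_I$ is either $2^{-h}e$ or twice a failing budget, and there are at most $2^h$ nodes of any one depth. Hence the $s_I$ of one depth sum to at most $(2K^2+1)e$.

*Step 3: inherited budgets.* From the top down, let $e_I$ be the least number $2^je$, $j\in\mathbb Z$, that is at least $s_I$ and $w_I/(rh)$. For the children of $J$, also require $e_I\ge e$. Let $S_I$ be the stored $(I,e_I)$-spanner. The hypotheses of Lemma 4 now hold.

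Let $\Sigma_k$ be the sum of the $e_I$ over the first $k$ levels below $J$. The inherited energies at level $k$ sum to at most $r\Sigma_{k-1}$. Thus

$$\Sigma_k\le(1+2/h)\Sigma_{k-1}+(2K^2+3)e,$$

and so

$$\sum_{I\subsetneq J}e_I\le\exp(2)\,h(2K^2+3)e\le\Lambda e .$$

The correct guess is not abandoned. All budgets used lie in $[2^{-h}e,\Lambda e]$, and hence in the appropriate grids $\mathcal G_I$.

*Step 4: optimising over $Z$.* Put $M_1:=12\sqrt rM$ and

$$\varphi(z):=g^\top z-\frac{v}{4M_1}\cdot\frac{E_J(z)}e .$$

Let $y$ be given by Lemma 4. By Proposition 3, $y/M_1\in Z$. Its energy is at most $e$, so $\max_Z\varphi\ge V/(4M_1)$.

On $Z$ the energy is at most $rh^2\Lambda e$. By (2), $32rh^2\Lambda$ Frank–Wolfe iterations give $z\in Z$ with $\varphi(z)\ge V/(8M_1)$. Using $v\ge V/2$ and Proposition 3,

$$g^\top z\ge\frac V{8M_1}\Big(1+\frac{E_J(z)}e\Big),\qquad\|z\|_{J,e}\le\sqrt{rh^3}\Big(1+\frac{E_J(z)}e\Big).$$

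Output $z/\|z\|_{J,e}$, or zero if $z=0$. For the correct guess, its value is at least $V/(8M_1\sqrt{rh^3})=V/\kappa$.

*Step 5: the table.* The routine takes $\operatorname{poly}(d,h)$ sweeps and makes no recursive call. Process the nodes $I\subsetneq J$ in order of decreasing depth. For each $s\in\mathcal G_I$, run the routine at $I$ with $\mathcal U=\mathcal T_I^0$ and record the value of its output as $\hat V_I(s)$. All the entries that it reads are already available.

Nodes of equal depth are disjoint, and each grid has $O(hq)$ elements. Filling the table therefore costs $O(h^2q)$ times the bound for one call at $J$. A last call at $J$ with $\mathcal U=\mathcal T_J$ completes the proof. $\square$

*Proof of Theorem 6:* Process the nodes $J$ in order of decreasing depth. For each $e\in\mathcal G_J$, Proposition 5 provides a $\kappa$-maximisation oracle for $B_J(e)$ from the spanners already stored. Lemma A.1 turns it into a 2-maximisation oracle, and Lemma A.2 produces a $(J,e)$-spanner, which we store. At the root, call the 2-maximisation oracle with $g$ and $e_0$.

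Stored spanners are only read and never recomputed. Since $\log_2m\le h+\log_22d$, each node costs a fixed polynomial number of sweeps of its own subtree. There are at most $h$ depths, and the nodes of one depth are disjoint and run in parallel. The bounds follow. $\square$

*Proof of Proposition 7:* The sublevel set is compact, so it contains a minimiser $x_\sigma$. All iterates remain in it. At the current iterate $x$, put $g:=-\nabla\Phi_\sigma(x)$, $E(u):=u^\top\nabla^2\Phi_\sigma(x)u$ and $e:=\theta\Gamma$.

If $\|u\|\le\sigma$, each exponential changes by a factor less than 3 along the segment from $x$ to $x+u$. Taylor's theorem gives

$$g^\top u-\tfrac32E(u)\le\Phi_\sigma(x)-\Phi_\sigma(x+u)\le g^\top u-\tfrac16E(u).\tag{B.3}$$

Suppose the gap exceeds $\Gamma/2$, and let $u^*:=\theta(x_\sigma-x)$. Then $\|u^*\|\le\sigma$, and by convexity this step lowers $\Phi_\sigma$ by at least $e/2$. Hence $g^\top u^*\ge e/2+E(u^*)/6$.

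If $E(u^*)\le e$, then $u^*$ lies in the set (6). Otherwise $\sqrt{e/E(u^*)}\,u^*$ lies in it, with value at least $2e/\sqrt{12}$ by the arithmetic–geometric mean inequality. In both cases the maximum of $g$ over (6) is at least $e/2$.

The oracle thus returns $u$ with $g^\top u\ge e/4$ and $E(u)\le e$. By (B.3), the step $u/12$ lowers $\Phi_\sigma$ by at least

$$\frac e{48}-\frac e{96}=\frac{\theta\Gamma}{96}.$$

At most $\lceil48/\theta\rceil$ such steps bring the gap from $\Gamma$ to $\Gamma/2$, and later steps do not increase it. $\square$

*Proof of Theorem 8:* Round $j$ of Step 2 halves $\Gamma$ a total of $O(\ell)$ times, with $O(2^j\ell)$ Newton steps each time. Summing over $j$ gives $N=O(\ell^2\delta/\varepsilon)$. Theorem 6 then gives the time and the work.

Now suppose that $\bar x$ exists. The pair $(\bar x-x^0,1)$ is feasible in Step 1, so $\tau\ge1/2$ and the first iterate lies in $\mathcal B$. It satisfies $f(x)\le f(\bar x)+R$ and $\rho(x)\le3\delta$.

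We show by induction that after round $j$,

$$f(x)\le f(\bar x)+R,\qquad\rho(x)\le3\delta2^{-j}.\tag{B.4}$$

In round $j$ we have $\sigma\ell=3\delta2^{-j}\le3\delta/2$, and so $\sigma\le\delta$. The round starts with $\rho(x)\le2\sigma\ell$. Since $3m\omega=\eta/2\le R/2$,

$$\Phi_\sigma(x)\le f(\bar x)+R+\tfrac R2\exp(2\ell)\le f(\bar x)+R\exp(2\ell).$$

By Lemma A.3, every point of the sublevel set of $x$ has $\rho\le5\sigma\ell\le8\delta$. By (A.1), it lies within $11\delta$ of $\bar x$ and has $\Phi_\sigma\ge f(\bar x)-11R$. The sublevel set therefore has diameter at most $24\delta$, and the initial gap is at most $2R\exp(2\ell)$.

Proposition 7 now applies to each halving, so the round ends with

$$\Phi_\sigma(x)\le\min_{\mathcal X}\Phi_\sigma+\eta/2\le\Phi_\sigma(\bar x)+\eta/2\le f(\bar x)+\eta.\tag{B.5}$$

Lemma A.3 with $G=R$ gives $\rho(x)\le\sigma\ell$, which proves (B.4). After the last round $\rho(x)\le\varepsilon$, and part 1 follows.

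For part 2, let $y\in\mathcal B$ satisfy $Ay\le\max\{b,Ax\}$. For every $i$,

$$\bar a_i^\top y-\bar b_i\le\max\{0,\ \bar a_i^\top x-\bar b_i\}.$$

Each penalty term at $y$ thus exceeds the corresponding term at $x$ by at most $\omega$. Summing and using the first inequality in (B.5),

$$f(x)-f(y)\le\Phi_\sigma(x)-\Phi_\sigma(y)+3m\omega\le\eta .\qquad\square$$

*Proof of Corollary 10:* Let $x$ be the output, $\tilde b:=\max\{b,Ax\}$ and $\tilde x:=x^\star(\tilde b)$. Criterion 9 gives $\|\tilde x-x^\star\|\le\chi\varepsilon=\delta/6$, so $\tilde x\in\mathcal B$.

The point $x$ is feasible for the bounds $\tilde b$, so $\nabla f(\tilde x)^\top(x-\tilde x)\ge0$. By Criterion 9 and part 2 of Theorem 8,

$$\mu\|x-\tilde x\|^2\le f(x)-f(\tilde x)\le\eta\le\mu\delta^2/36 .$$

Hence $\|x-x^\star\|\le\delta/3$.

Restart from $x$ with radius $\delta/3$. The new set $\mathcal B$ lies within $\delta$ of $x^\star$, and so inside the old one. The same $R$ therefore remains valid. There are $\lceil\log_3(\delta/\zeta)\rceil$ runs, each with radius at least $\zeta$, and each takes $O(\chi\ell^2)$ Newton steps. $\square$
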